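# The Optimal Approximation Factor for Distributed State Estimation With Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—When measurements are compressed block by block before fusion, designing the best linear preprocessors is a nonconvex problem. Ma, Yang, Chen, Liu and Wang obtained a constant-factor guarantee on the mean square error (MSE) under a restricted isometry condition. This paper removes that condition and determines the best possible factor. The model is linear, with uncorrelated block noises and positive definite covariances. Let $1/\gamma$ be the smallest eigenvalue of the measurement covariance after each block is whitened. One semidefinite program and one pass over the blocks give an estimator that meets the dimension constraints and is within a factor $\gamma$ of the optimal linear design. This factor is at most $1+\rho$, where $\rho$ is the largest signal-to-noise ratio of a single block. It is also at most $(1+\delta)/(1-\delta)$ for every restricted isometry constant $\delta<1$. Unless P = NP, no polynomial-time algorithm improves either constant when the number of blocks is unrestricted, and none achieves $O(\gamma^{1-\varepsilon})$ for a fixed $\varepsilon>0$ even with five blocks.

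**Index Terms**—Approximation algorithm, distributed state estimation, hardness of approximation, LMMSE, lossy compression.

## I. INTRODUCTION

Sensor networks, power grids and multi-antenna receivers often collect more data than they can transmit or store. A common remedy is to replace each block of measurements by a few linear combinations before estimating the state. Because the blocks are correlated, what one block should keep depends on what the others keep, and the preprocessors have to be designed jointly.

The usual design methods optimize one preprocessor at a time [2]–[4] and do not guarantee global optimality. Exact optimization was shown to be NP-hard in [5]. Special cases were studied in [6] and [7], semidefinite cut-set lower bounds were derived in [8], and an additive comparison with centralized principal component analysis was given in [9].

The closest work is that of Ma *et al.* [1]. Their Theorem 2 bounds the MSE of an iterative design by a constant times the global minimum, provided that a restricted isometry constant $\delta$ is below a fixed threshold. As explained in Section II, this requires the entire measurement covariance to be close to the identity. Under any scaling, the requirement fails once enough blocks observe the same state.

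In this paper, we give a guarantee that needs no such condition, in terms of a parameter $\gamma$ that can stay bounded as the network grows.

1. A polynomial-time design is within the factor $\gamma$ of the optimal linear design. If every block may send $\alpha\ge1$ times as many values as the benchmark, the factor is $\max\{1,\gamma/\alpha\}$ (Theorem 1).
2. For an unrestricted number of blocks, this factor is optimal whenever it exceeds one, unless P = NP. In the setting of [1], the optimal constant is exactly $(1+\delta)/(1-\delta)$ for every $0<\delta<1$ (Theorem 2).
3. Unless P = NP, the exponent of $\gamma$ cannot be reduced even for five blocks (Theorem 3).

Several ingredients come from earlier work. The relaxation combines the covariance splitting used for sensor selection in [10] with the convex hull of projection matrices, as in [11]. We interpret it through the additive-noise test channels of multiterminal source coding; see, e.g., [12]. The single-block update is that of [2]–[4]. The smallest eigenvalue of a correlation matrix also governs greedy subset selection [13]. Theorem 2 starts from the Label Cover subspace of [14], [15], and Theorem 3 uses the classical encoding of linear maps by subspaces [16]. The new steps are the rounding analysis and the reductions, which must handle arbitrary continuous choices of preprocessors.

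Section II formulates the problem. Section III derives a convex lower bound, Section IV presents the design, and Section V analyzes it. Section VI proves the hardness results. Section VII gives two applications, and Section VIII concludes.

## II. PROBLEM FORMULATION

Consider $L$ blocks of real measurements
$$z_i=H_ix+w_i\in\mathbb R^{m_i},\qquad i=1,\dots,L. \tag{1}$$
The vectors $x,w_1,\dots,w_L$ have zero mean, are mutually uncorrelated, and have positive definite covariances. In stacked form, $z=Hx+w$ and $\Sigma_z=H\Sigma_xH^T+\Sigma_w$. For matrices, $\|\cdot\|$ is the spectral norm. Projectors are orthogonal unless stated otherwise.

Block $i$ sends $c_i\ge1$ linear combinations of $z_i$, and the fusion center combines them linearly. The available estimators are therefore
$$\hat x=Kz=\sum_iK_iz_i,\qquad \operatorname{rank}K_i\le c_i. \tag{2}$$
Let $Mz$ be the linear minimum mean square error (LMMSE) estimator without compression, and let $e_0$ be its MSE. By orthogonality,
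$$\mathrm{MSE}(K)=e_0+\mathrm{GAP}(K),\qquad \mathrm{GAP}(K)=\mathbb E\|Mz-Kz\|^2 .$$
Write $\mathrm{MSE}^*(c)$ and $\mathrm{GAP}^*(c)$ for the minima under (2). Put $T=\mathbb E\|Mz\|^2$, so that $T+e_0=\operatorname{tr}\Sigma_x$. We exclude the trivial case $T=0$.

*Definition 1:* Let $\Delta$ be the block-diagonal part of $\Sigma_z$. Define
$$\gamma=\frac1{\lambda_{\min}(\Delta^{-1/2}\Sigma_z\Delta^{-1/2})},\qquad 
\rho=\max_i\big\|\Sigma_{w_i}^{-1/2}H_i\Sigma_xH_i^T\Sigma_{w_i}^{-1/2}\big\| .$$
We call $\rho$ the block signal-to-noise ratio (SNR).

Let $\kappa$ be the condition number of $\Sigma_z$. We have $\Delta\preceq\|\Sigma_z\|I\preceq\kappa\Sigma_z$ and $\Delta\preceq(1+\rho)\Sigma_w\preceq(1+\rho)\Sigma_z$. Hence
$$1\le\gamma\le\min\{\kappa,\,1+\rho\}. \tag{3}$$

To compare with [1], factor $\Sigma_z=QQ^T$. The restricted isometry constant $\delta$ is the least number such that
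$$\big|\|KQ\|_F^2-\|K\|_F^2\big|\le\delta\|K\|_F^2$$
whenever $\operatorname{rank}K_i\le2c_i$ for all $i$. Every rank-one $K$ qualifies, so $\delta=\|\Sigma_z-I\|$. Thus
$$\kappa\le\frac{1+\delta}{1-\delta}\qquad\text{if }\delta<1. \tag{4}$$

The factor $\kappa$ by itself is elementary. Truncating the singular value decomposition of each block of $M$ minimizes $\|M-K\|_F^2$ under (2), and so minimizes GAP within a factor $\kappa$. Section VII shows that this truncation can have an unbounded ratio while $\gamma\le2$.

## III. CONVEX LOWER BOUND FOR LOSSY COMPRESSION

In Sections III–V, we replace $z$ by $\Delta^{-1/2}z$ and adjust $M$ accordingly. This changes neither $\gamma$ nor the achievable errors. The new covariance $\Sigma$ has identity diagonal blocks and satisfies $\Sigma\succeq\lambda I$, where $\lambda=1/\gamma$.

Let $\mathcal X_c$ be the set of symmetric block-diagonal matrices $X$ with $0\preceq X_i\preceq I$ and $\operatorname{tr}X_i\le c_i$. For $X\in\mathcal X_c$ and $s>0$, define the virtual messages
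$$y_i=X_i^{1/2}z_i+\sqrt s\,(I-X_i)^{1/2}\omega_i, \tag{5}$$
where $\omega$ has zero mean and identity covariance and is uncorrelated with $(x,w)$. These messages are only a design device. Their error is
$$F_s(X)=\min_G\mathbb E\|Mz-Gy\|^2 .$$

*Lemma 1:* The value $F^*=\min_{X\in\mathcal X_c}F_\lambda(X)$ is the optimum of a semidefinite program, and $F^*\le\mathrm{GAP}^*(c)$.

*Proof:* Write $\Sigma=\lambda I+AA^T$ and $N=M\Sigma$. For $s=\lambda$, the covariance of $y$ is $\lambda I+X^{1/2}AA^TX^{1/2}$, and $\mathbb E[Mzy^T]=NX^{1/2}$. The matrix inversion lemma gives
$$F_\lambda(X)=T-\gamma\operatorname{tr}(NXN^T)+\gamma\operatorname{tr}\big[NXA(\lambda I+A^TXA)^{-1}A^TXN^T\big].$$
By a Schur complement, $F^*$ is the value of
$$\min_{X\in\mathcal X_c,\;Y}\ T-\gamma\operatorname{tr}(NXN^T)+\gamma\operatorname{tr}Y
\quad\text{s.t.}\quad
\begin{bmatrix}Y&NXA\\A^TXN^T&\lambda I+A^TXA\end{bmatrix}\succeq0. \tag{6}$$
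Given $K$ satisfying (2), let $X_i$ be the projector onto the row space of $K_i$. Then $X\in\mathcal X_c$ and $Ky=Kz$, so $F_\lambda(X)\le\mathrm{GAP}(K)$. ∎

## IV. ESTIMATOR DESIGN BY SUCCESSIVE ROUNDING

We allow the design to use integer dimensions $d_i\ge c_i$ and put $\alpha=\min_id_i/c_i$. The original problem is the case $d=c$, $\alpha=1$. The design first solves (6), then resets the virtual noise level so that each virtual message can be replaced by a short real one at no cost.

**Algorithm 1**

1. Solve (6) for $X$.
2. Form the messages (5) with $s=1/\alpha$.
3. For $i=1,\dots,L$, let $\tilde z_i$ and $\tilde x$ be the residuals of $z_i$ and $Mz$ after linear regression on the current messages $y_j$, $j\ne i$. Put
$$\Lambda=\mathbb E[\tilde z_i\tilde z_i^T],\qquad J=\mathbb E[\tilde x\tilde z_i^T]\Lambda^{-1/2}.$$
Let the columns of $V_i$ be $\min\{d_i,m_i\}$ leading orthonormal eigenvectors of $J^TJ$. Replace $y_i$ by $V_i^T\Lambda^{-1/2}z_i$.
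4. Output the LMMSE estimator based on the final messages.

All steps operate on covariance matrices. The output is deterministic and contains no virtual noise.

*Lemma 2:* The output $K$ satisfies $\operatorname{rank}K_i\le d_i$ and $\mathrm{GAP}(K)\le F_{1/\alpha}(X)$.

*Proof:* The rank bound holds by construction. We show that no replacement increases the least linear error in estimating $Mz$.

Regression cannot increase covariance, so $\Lambda\preceq I$. The other messages are linear in $z_j,\omega_j$ with $j\ne i$. Hence $\Lambda$ dominates a Schur complement of $\Sigma$, and $\Lambda\succeq\lambda I$.

Before the replacement, the residual of $y_i$ is $X_i^{1/2}\tilde z_i+D^{1/2}\omega_i$, where $D=s(I-X_i)$. The error is therefore $\mathbb E\|\tilde x\|^2-\operatorname{tr}(J\Gamma J^T)$, with
$$\Gamma=\Lambda^{1/2}X_i^{1/2}\big(X_i^{1/2}\Lambda X_i^{1/2}+D\big)^{-1}X_i^{1/2}\Lambda^{1/2}.$$
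This is the covariance of the LMMSE estimate of the white vector $\Lambda^{-1/2}\tilde z_i$ from that residual. Thus $0\preceq\Gamma\preceq I$. Using $\Lambda\preceq I$ and $X_i+D\succeq sI$, we also get
$$\begin{aligned}
\operatorname{tr}\Gamma&=m_i-\operatorname{tr}\big[D(X_i^{1/2}\Lambda X_i^{1/2}+D)^{-1}\big]\\
&\le m_i-\operatorname{tr}\big[D(X_i+D)^{-1}\big]\\
&=\operatorname{tr}\big[X_i(X_i+D)^{-1}\big]\le c_i/s\le d_i .
\end{aligned}$$

In an eigenbasis of $J^TJ$, the diagonal entries of $\Gamma$ lie in $[0,1]$ and sum to at most $d_i$. Consequently
$$\operatorname{tr}(J\Gamma J^T)\le\operatorname{tr}(JV_iV_i^TJ^T).$$
The error after the replacement is $\mathbb E\|\tilde x\|^2-\operatorname{tr}(JV_iV_i^TJ^T)$, which proves the claim. Finally, $x$ and $Mz$ have the same LMMSE estimate from the final messages, since these are linear in $z$. ∎

## V. PERFORMANCE ANALYSIS WITHOUT ADDITIONAL CONDITIONS

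It remains to bound the cost of changing the noise level. For $r\ge1$, let
$$\phi_r(u)=\frac{ru}{1+(r-1)u},\qquad 0\le u\le1 .$$
This function is increasing and concave, with $\phi_r(1)=1$ and $\phi_r(u)\le ru$.

*Lemma 3:* $F_s(X)$ is nondecreasing in $s$, and $F_{rs}(X)\le T\phi_r(F_s(X)/T)$ for $r\ge1$.

*Proof:* The error of each fixed $G$ is nondecreasing in $s$, which gives the first claim.

Let $G$ be optimal at level $s$, and put $F=F_s(X)$. Then
$$g:=T-F=\mathbb E\|Gy\|^2=\mathbb E\langle Gy,Mz\rangle .$$
If $g=0$, the claim is trivial. Otherwise, the Cauchy–Schwarz inequality shows that the signal part $GX^{1/2}z$ has energy at least $g^2/T$. The virtual noise in $Gy$ thus has energy at most $g-g^2/T=gF/T$.

At level $rs$, the same $G$ has correlation $g$ with $Mz$ and energy at most $g(1+(r-1)F/T)$. Its best scalar multiple has error at most
$$T-\frac{g}{1+(r-1)F/T}=T\phi_r(F/T).\qquad ∎$$

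*Theorem 1:* For every model (1), let $\beta=\max\{1,\gamma/\alpha\}$. Algorithm 1 returns $K$ with $\operatorname{rank}K_i\le d_i$ such that
$$\mathrm{GAP}(K)\le\beta F^*\le\beta\,\mathrm{GAP}^*(c) \tag{7}$$
and
$$\mathrm{MSE}(K)\le\frac{\beta\,\mathrm{MSE}^*(c)}{1+(\beta-1)\,\mathrm{MSE}^*(c)/\operatorname{tr}\Sigma_x}\le\beta\,\mathrm{MSE}^*(c). \tag{8}$$
For $d=c$, we have $\beta\le1+\rho$, and also $\beta\le(1+\delta)/(1-\delta)$ if $\delta<1$.

*Proof:* Since $1/\alpha\le\beta\lambda$, Lemmas 2 and 3 give
$$\mathrm{GAP}(K)\le F_{\beta\lambda}(X)\le T\phi_\beta(F^*/T).$$
Together with Lemma 1, this proves (7). By concavity,
$$\mathrm{MSE}(K)\le e_0\phi_\beta(1)+T\phi_\beta(F^*/T)\le(e_0+T)\,\phi_\beta\!\left(\frac{e_0+F^*}{e_0+T}\right).$$
This gives (8), because $e_0+F^*\le\mathrm{MSE}^*(c)$. The last assertion follows from (3) and (4). ∎

Bound (7) controls the loss due to compression alone. In particular, the design is lossless whenever a lossless design exists.

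The theorem is stated in exact arithmetic. For rational data, its bounds hold up to an additive $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Indeed, $F_\lambda$ is an explicit smooth convex function on a bounded set containing an explicit ball, so the ellipsoid method applies. After whitening, every inverted matrix has eigenvalues at least $\min\{\lambda,1/\alpha\}$. Step 3 only has to nearly maximize $\operatorname{tr}(JV_iV_i^TJ^T)$, so no eigenvalue gap is needed. If $\beta>1$, taking $\varepsilon\le(\beta-1)e_0$ in (7) preserves $\mathrm{MSE}(K)\le\beta\,\mathrm{MSE}^*(c)$.

## VI. OPTIMALITY OF THE PERFORMANCE BOUND

We say that an algorithm *achieves factor* $\beta$ if, given a rational model, it returns in polynomial time a rational $K$ with $\operatorname{rank}K_i\le d_i$ and $\mathrm{MSE}(K)\le\beta\,\mathrm{MSE}^*(c)$. The measurements are no longer assumed to be whitened. We first note that the covariance and the target can be prescribed freely.

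*Lemma 4:* Given rational matrices $\Sigma\succ0$, $W\succeq0$ and a rational $\varepsilon>0$, one can construct in polynomial time a model (1) with white noise and $\Sigma_z=\Sigma$ such that, for every $K$,
$$\Big|\sqrt{\mathrm{MSE}(K)}-\sqrt{\mathbb E\|Wz-Kz\|^2}\Big|\le\varepsilon .$$

*Proof:* Take a small rational $\eta>0$. Let $z=z_0+w$, where the summands are uncorrelated with covariances $\Sigma-\eta^2I\succ0$ and $\eta^2I$. Set $x=(W+\eta I)z_0$ and $H=(W+\eta I)^{-1}$. Then
$$\mathbb E\|x-Wz\|^2\le\eta^2(\operatorname{tr}\Sigma+\|W\|_F^2),$$
which is at most $\varepsilon^2$ for an $\eta$ of polynomial bit length. Apply the triangle inequality. ∎

### A. Unrestricted Number of Blocks

A Smooth Label Cover instance consists of a regular graph $(V,E)$, a label set $[R_0]$, and a map $\pi_{ev}$ on $[R_0]$ for each edge $e$ and endpoint $v$. A labeling satisfies $e=\{u,v\}$ if the labels of $u$ and $v$ have the same image under $\pi_{eu}$ and $\pi_{ev}$, respectively.

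We use the following result of [14], in the form of [15, Theorem 2.1]. For all $\zeta,\mu>0$, there are constants $R_0(\zeta,\mu)$ and $\ell(\zeta)$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three further properties:

- For each vertex $v$, two distinct labels have the same image under $\pi_{ev}$ for at most a $\mu$ fraction of the edges at $v$.
- Every preimage of a point under $\pi_{ev}$ has at most $\ell$ elements.
- Every set of $f|V|$ vertices spans at least $f^2|E|/2$ edges.

The next lemma is essentially the argument of [15, Section 3]. We include its proof because we need a different formulation.

*Lemma 5:* Fix $\varepsilon_0>0$ and integers $1\le c_0\le d_0$. There is a constant $R>d_0$ such that, given a rational subspace $\mathcal V\subseteq(\mathbb R^R)^V$, it is NP-hard to distinguish the following cases.

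- YES: $\mathcal V$ contains a 0/1 vector $p$ with exactly $c_0$ ones in each $p_v$.
- NO: every $b\in\mathcal V$ satisfies $\sum_v\|b_v\|_\infty\le\varepsilon_0\sqrt{|V|}\,\|b\|$.

*Proof:* Put $\tau=\varepsilon_0/4$, $\zeta=\tau^{12}/4$ and $\mu=\tau^{12}/(64\ell^4)$. Define $\mathcal V\subseteq(\mathbb R^{R_0})^V$ by
$$\sum_{a\in\pi_{eu}^{-1}(j)}b_{u,a}=\sum_{a\in\pi_{ev}^{-1}(j)}b_{v,a}\qquad\text{for all } e=\{u,v\}\text{ and all } j. \tag{9}$$
A satisfying labeling gives a 0/1 vector in $\mathcal V$ with a single one per vertex.

Suppose that $b\in\mathcal V$ has $\|b\|^2=|V|$ and $\sum_v\|b_v\|_\infty>4\tau|V|$. Let
$$V_0=\{v:\|b_v\|_\infty\ge\tau,\ \|b_v\|\le1/\tau\}.$$
The vertices violating the first condition contribute at most $\tau|V|$ to the sum, as do those violating the second. By Cauchy–Schwarz, $|V_0|\ge4\tau^2|V|$, so $V_0$ spans at least $8\tau^4|E|$ edges.

At $v\in V_0$, call a label $a$ *heavy* if $|b_{v,a}|\ge\tau/2$, and *visible* if $|b_{v,a}|\ge\tau/(4\ell)$. There are at most $4/\tau^4$ heavy labels and $16\ell^2/\tau^4$ visible labels. By a union bound, two visible labels collide on at most a $2\tau^4$ fraction of the edges at $v$. Hence at least $4\tau^4|E|$ edges inside $V_0$ have no such collision at either endpoint.

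On such an edge $\{u,v\}$, let $j$ be the image of a label maximizing $|b_{v,a}|$. The right side of (9) has magnitude at least $3\tau/4$. On the left side, at most one label is visible, and the others contribute at most $\tau/4$. Some heavy label of $u$ therefore maps to $j$. Choosing heavy labels independently and uniformly satisfies, in expectation, a fraction at least $4\tau^4\cdot\tau^8/16=\zeta$ of all edges. This is impossible in a NO instance.

Finally, repeat each coordinate $c_0$ times and append zero coordinates until $R>d_0$. This gives the YES condition and preserves the NO inequality. ∎

We now turn this gap into a statement about all block projectors. For an integer $S$, let $\mathcal T=\{\pm1\}^{S\times R}$. Create one block of size $R$ for each $(v,t)\in V\times\mathcal T$, so that $L=|V|2^{RS}$. For $j\in[S]$, define a linear map $\Psi_j$ by
$$(\Psi_jb)_{(v,t),a}=t_{ja}b_{v,a}.$$
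Then $\Psi_j^T\Psi_j=|\mathcal T|I$, and $\Psi_k^T\Psi_j=0$ for $k\ne j$. Let $\Pi_{\mathcal V}$ be the projector onto $\mathcal V$. For a rational $\theta>0$, put
$$U=[\Psi_1\mathbf 1\ \cdots\ \Psi_S\mathbf 1],\qquad
\Pi=\frac1{|\mathcal T|}\sum_j\Psi_j\Pi_{\mathcal V}\Psi_j^T,\qquad
\Theta=\Pi+\theta(I-\Pi).$$
Here $\Pi$ is a projector and $U^TU=LR\,I$. For constant $R$ and $S$, these rational matrices are computable in polynomial time. For a block-diagonal projector $P=ZZ^T$ with $Z^TZ=I$, define
$$\Phi(P)=U^TZ(Z^T\Theta Z)^{-1}Z^TU .$$

*Lemma 6:* Fix $\theta,c_0,d_0$ and $\varepsilon>0$. For sufficiently small $\varepsilon_0$, and then all sufficiently large $S$, the following hold.

- In the YES case, some $P$ with all block ranks $c_0$ has $\Phi(P)=c_0L\,I$.
- In the NO case, every $P$ with all block ranks $d_0$ has
$$\big|\operatorname{tr}\Phi(P)-d_0LS/\theta\big|\le\varepsilon\,d_0LS/\theta .$$

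*Proof:* In the YES case, take $P_{v,t}=\operatorname{diag}(p_v)$. Column $j$ of $PU$ is $\Psi_jp$, which is fixed by $\Theta$. Thus $(Z^T\Theta Z)Z^TU=Z^TU$, and $\Phi(P)=U^TPU=c_0L\,I$.

In the NO case, let $\mathbb E_t$ denote the average over $\mathcal T$, and put $\bar p_{v,a}=\mathbb E_t(P_{v,t})_{aa}$. Each $\bar p_v$ is nonnegative with sum $d_0$. For $b=\Pi_{\mathcal V}\bar p$, Lemma 5 gives
$$\|b\|^2=\langle\bar p,b\rangle\le d_0\sum_v\|b_v\|_\infty\le d_0\varepsilon_0\sqrt{|V|}\,\|b\|,$$
and hence
$$\|\Pi_{\mathcal V}\bar p\|^2\le d_0^2\varepsilon_0^2|V|. \tag{10}$$

Next consider $q^{kj}=|\mathcal T|^{-1}\Psi_k^TP\Psi_j\mathbf 1$, whose entries are
$$q^{kj}_{v,a}=\sum_{a'}\mathbb E_t\big[t_{ka}t_{ja'}(P_{v,t})_{aa'}\big].$$
Write $q^{kj}=1_{\{k=j\}}\bar p+r^{kj}$, where $r^{kj}$ collects the terms with $(k,a)\ne(j,a')$. Products of distinct unordered pairs of signs are orthonormal functions of $t$. For fixed $a,a'$, each such pair occurs at most twice as $k,j$ vary. The Cauchy–Schwarz and Bessel inequalities give
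$$\sum_{k,j}\|r^{kj}\|^2\le2R\sum_v\mathbb E_t\|P_{v,t}\|_F^2=2Rd_0|V|. \tag{11}$$
This bound does not grow with $S$. From (10) and (11),
$$\|\Pi PU\|_F^2=|\mathcal T|\sum_{k,j}\|\Pi_{\mathcal V}q^{kj}\|^2\le LS\big(2d_0^2\varepsilon_0^2+4Rd_0/S\big), \tag{12}$$
$$\big|\|PU\|_F^2-d_0LS\big|=|\mathcal T|\Big|\sum_j\langle\mathbf 1,r^{jj}\rangle\Big|\le LS\,R\sqrt{2d_0/S}. \tag{13}$$

There is a constant $C_\theta$ such that $|(\theta+(1-\theta)u)^{-1}-\theta^{-1}|\le C_\theta u$ on $[0,1]$. Applying this to the eigenvalues of $Z^T\Pi Z$ yields
$$\big|\operatorname{tr}\Phi(P)-\|PU\|_F^2/\theta\big|\le C_\theta\|\Pi PU\|_F^2 .$$
Choose $\varepsilon_0$ small, which fixes $R$, and then choose $S$ large. The claim follows from (12) and (13). ∎

*Theorem 2:* Unless P = NP, no algorithm achieves a constant factor $\beta\ge1$ in either of the following settings, even with white noise and blocks of bounded size.

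(a) The restricted isometry constant is at most a fixed $\delta\in(0,1)$, $d=c$, and $\beta<(1+\delta)/(1-\delta)$.

(b) The block SNR is at most a fixed $\rho>0$, all $c_i=c_0$ and $d_i=d_0$ for fixed integers $1\le c_0\le d_0$, and $\beta<(1+\rho)c_0/d_0$.

*Proof:* (a) After slightly decreasing $\delta$, we may assume it is rational. Apply Lemma 6 with $c_0=d_0=1$ and $\theta=(1-\delta)/(1+\delta)$. Set
$$\Sigma_z=(1-\delta)\Theta^{-1},\qquad W=UU^T,\qquad c_i=d_i=R-1 .$$
The eigenvalues of $\Sigma_z$ lie in $\{1-\delta,1+\delta\}$, as required.

A matrix $K$ is feasible exactly when $KP=0$ for some block projector $P=ZZ^T$ with all block ranks one. The residual covariance of $z$ after regression on $(I-P)z$ is $Z(Z^T\Sigma_z^{-1}Z)^{-1}Z^T$. For this $P$, the least error in estimating $Wz$ is therefore $(1-\delta)LR\operatorname{tr}\Phi(P)$.

The optimum is at most $(1-\delta)L^2RS$ in the YES case and at least $(1-\varepsilon)(1+\delta)L^2RS$ in the NO case. For small $\varepsilon$, the ratio exceeds $\beta$. Lemma 4, with a sufficiently small tolerance, transfers this gap to a model (1).

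(b) Choose a rational $\theta$ with $\beta d_0/c_0<\theta<1+\rho$, and apply Lemma 6. Let $N_0$ be a rational basis matrix of the range of $I-\Pi$, and put $\sigma=\sigma_0/(RS)$ for a fixed rational $0<\sigma_0\le1+\rho-\theta$. Consider
$$z=U\xi+N_0\nu+w,$$
where $\xi,\nu,w$ are uncorrelated with covariances $\sigma I$, $(\theta-1)(N_0^TN_0)^{-1}$ and $I$. The interference plus noise has covariance $\Theta$.

Take $x=(\xi,\eta\nu)$ and $H=[U,\ N_0/\eta]$. Here $\eta>0$ is a rational of polynomial bit length with $\mathbb E\|\eta\nu\|^2\le\varepsilon S/(c_0L)$. The block SNR is at most $\sigma RS+\theta-1\le\rho$. Since $L\ge2^{RS}$, we may take the constant $S$ so large that $\sigma L\ge\theta/\varepsilon$.

The LMMSE error covariance of $\xi$ from $Pz$ is $(\sigma^{-1}I+\Phi(P))^{-1}$. In the YES case, it follows that
$$\mathrm{MSE}^*(c)\le(1+\varepsilon)\frac{S}{c_0L}.$$
In the NO case, enlarge the row space of each $K_i$ to dimension $d_0$. Every $S\times S$ matrix $Y\succ0$ satisfies $\operatorname{tr}Y^{-1}\ge S^2/\operatorname{tr}Y$, so
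$$\mathrm{MSE}^*(d)\ge\frac{S^2}{S/\sigma+(1+\varepsilon)d_0LS/\theta}\ge\frac{\theta S}{(1+2\varepsilon)d_0L}.$$
For small $\varepsilon$, the ratio of these bounds exceeds $\beta$.

In both settings, evaluating the MSE of the returned estimator would distinguish YES from NO. ∎

By (3), part (b) applies to the class $\gamma\le\gamma_0$ with $\rho=\gamma_0-1$. For every rational $\alpha$ with $1\le\alpha<\gamma_0$, the best polynomial-time factor on this class is thus exactly $\gamma_0/\alpha$, unless P = NP.

### B. Five Blocks

The preceding construction uses many blocks. The next result shows that an essentially linear dependence on $\gamma$ is needed even when there are few.

*Theorem 3:* Fix $C\ge1$ and $0<\varepsilon<1$. Unless P = NP, no algorithm achieves factor $C\gamma^{1-\varepsilon}$ on all models with $L=5$, white noise and $d=c$.

*Proof:* We reduce from Clique. Take a graph with $q$ edges and more than $k$ vertices, where $1\le\binom k2\le q$. Replace each vertex by a directed cycle of length $q+1$. Replace each edge by one node with an arc into each of its two endpoint cycles. Let $h$ be the number of nodes, and put $a=k(q+1)+\binom k2<h$.

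Call a set of nodes *closed* if no arc leaves it. A closed set of size $a$ must consist of $k$ whole cycles and $\binom k2$ edge nodes joining them. Such a set therefore exists exactly when the graph has a $k$-clique.

Let $A_3=I$ and $A_4=\operatorname{diag}(1,\dots,h)/h$. Let $A_5$ have entry $1/h$ in position $(j',j)$ for each arc $j\to j'$, and zeros elsewhere. Each $A_i$ has norm at most one. Define
$$B=[B_1\ \cdots\ B_5]=\begin{bmatrix}I&0&I&I&I\\0&I&A_3&A_4&A_5\end{bmatrix},$$
$$\mathcal F=\Big\{y\in\mathbb R^h:\sum_jj^ry_j=0\text{ for }0\le r<a\Big\}.$$
By the Vandermonde determinant, $\mathcal F$ is complementary to every coordinate subspace of dimension $a$. Let $\Pi_0$ be the projector onto $\{y:By\in\mathcal F\oplus\mathcal F\}$. For a small rational $\tau>0$, set
$$\Sigma_z=\Pi_0+\tau^2I,\qquad W=B^TB,\qquad c_i=h-a .$$
By (3), $\gamma\le2/\tau^2$.

Suppose first that a closed set of size $a$ exists. Its coordinate subspace $Y_*$ is invariant under each $A_i$. Let $Q_0$ be the oblique projection onto $\mathcal F$ along $Y_*$, and put $K=B^T(Q_0\oplus Q_0)B$. Each $K_i$ vanishes on $Y_*$, so $K$ is feasible. Also $(W-K)\Pi_0=0$. Cramer's rule gives a fixed polynomial $f$ such that
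$$\mathbb E\|Wz-Kz\|^2=\tau^2\|W-K\|_F^2\le\tau^22^{f(h)}. \tag{14}$$

Conversely, suppose that a feasible $K$ has $\mathbb E\|Wz-Kz\|^2\le\eta^2$, where $\eta=1/(100h^3)$. Let $P_i$ project onto an $a$-dimensional subspace $Y_i\subseteq\ker K_i$, and put $Y=\bigoplus_iY_i$. The subspace $Y_0=Y\cap\operatorname{range}\Pi_0$ has codimension at most $2a$ in $Y$. Since $BB^T\succeq I$, each $y\in Y_0$ satisfies
$$\|By\|\le\|Wy\|=\|(W-K)\Pi_0y\|\le\eta\|y\|.$$
Choose a projector $P$ of rank $2a$ whose range contains $B(Y\cap Y_0^\perp)$. Then
$$\|(I-P)By\|\le\eta\|y\|\qquad\text{for all }y\in Y. \tag{15}$$

Projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$. Applying (15) to the first two blocks thus gives $\|P-P'\|\le\eta$ for $P'=P_1\oplus P_2$. For $i=3,4,5$, it follows that $\|(I-P')B_iP_i\|\le3\eta$. The two block rows give
$$\|P_1-P_i\|\le3\eta,\qquad\|(I-P_2)A_iP_i\|\le3\eta,$$
so $\|(I-P_2)A_iP_1\|\le6\eta$. The case $i=3$ yields $\|P_1-P_2\|\le6\eta$, and therefore
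$$\|(I-P_1)A_iP_1\|\le12\eta,\qquad i=4,5 .$$

Because $A_4$ is symmetric, $\|A_4P_1-P_1A_4\|\le12\eta$. Every off-diagonal entry of $P_1$ then has magnitude at most $12h\eta$, so $P_1$ is within $12h^2\eta$ of its diagonal part. By Weyl's inequality, $P_1$ is within $24h^2\eta$ of a coordinate projector $P_0$ of rank $a$. Hence
$$\|(I-P_0)A_5P_0\|\le60h^2\eta<1/h .$$
This matrix has entries in $\{0,1/h\}$, so it vanishes. The coordinates selected by $P_0$ form a closed set of size $a$.

Now apply Lemma 4 with tolerance $\tau\le\eta/2$. If there is no $k$-clique, every feasible estimator has MSE at least $\eta^2/4$. If there is one, (14) gives $\mathrm{MSE}^*(c)\le4\tau^22^{f(h)}$, and the assumed algorithm returns MSE at most $8C\,2^{f(h)}\tau^{2\varepsilon}$. This is below $\eta^2/4$ for a $\tau$ of polynomial bit length, so the algorithm would decide Clique. ∎

## VII. APPLICATIONS

We evaluate Theorem 1, with $d=c$, in two regimes motivated by the examples of [1].

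### A. Channel Estimation at Low SNR

Let $\bar\rho=\|\Sigma_w^{-1/2}H\Sigma_xH^T\Sigma_w^{-1/2}\|\ge\rho$ be the SNR of the entire training sequence. Then $\mathrm{MSE}^*(c)\ge e_0\ge\operatorname{tr}\Sigma_x/(1+\bar\rho)$. Substituting this and $\beta\le1+\rho$ into (8) gives
$$\frac{\mathrm{MSE}(K)}{\mathrm{MSE}^*(c)}\le1+\frac{\rho\bar\rho}{1+\rho+\bar\rho}.$$
When $\Sigma_w=I$, we have $\delta=\bar\rho$, and the ratio is at most $1+\delta^2$. For unit-variance noise, the loss is therefore of second order in $\delta$.

### B. Target Localization in a Large Network

Let $x\in\mathbb R^2$ have covariance $\operatorname{diag}(1,1/2)$. An even number $L$ of sensors observe $z_i=x+w_i$ with $\Sigma_w=I$, and each sends one value. Here $\kappa=L+1$, so even the best rescaling of $\Sigma_z$ has $\delta=L/(L+2)$, which tends to one.

The blocks of $M$ equal $\operatorname{diag}(1/(L+1),1/(L+2))$. Blockwise truncation discards the second coordinate at every sensor and has MSE at least $1/2$. Assigning half of the sensors to each coordinate gives MSE at most $4/L$, so truncation loses a factor of at least $L/8$. Since $\rho=1$, Algorithm 1 loses a factor of at most 2 for every $L$.

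## VIII. CONCLUSION

For the model (1), a semidefinite program followed by one pass of single-block updates yields linear preprocessors within a factor $\gamma$ of the optimum, with no restricted isometry condition. Unless P = NP, the resulting constants $1+\rho$ and $(1+\delta)/(1-\delta)$ are optimal for an unrestricted number of blocks, and the exponent of $\gamma$ is optimal already for five blocks. The exact constant for a fixed number of blocks and fixed $\gamma$ is not determined here.

## REFERENCES

[1] H. Ma, Y.-H. Yang, Y. Chen, K. J. R. Liu, and Q. Wang, "Distributed state estimation with dimension reduction preprocessing," *IEEE Trans. Signal Process.*, vol. 62, no. 12, 2014.

[2] E. Song, Y. Zhu, and J. Zhou, "Sensors' optimal dimensionality compression matrix in estimation fusion," *Automatica*, vol. 41, 2005.

[3] M. Gastpar, P. L. Dragotti, and M. Vetterli, "The distributed Karhunen–Loève transform," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

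[4] I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[5] Z.-Q. Luo, G. B. Giannakis, and S. Zhang, "Optimal linear decentralized estimation in a bandwidth constrained sensor network," in *Proc. IEEE ISIT*, 2005.

[6] O. Roy and M. Vetterli, "Dimensionality reduction for distributed estimation in the infinite dimensional regime," *IEEE Trans. Inf. Theory*, vol. 54, no. 4, 2008.

[7] J. Fang and H. Li, "Optimal/near-optimal dimensionality reduction for distributed estimation in homogeneous and certain inhomogeneous scenarios," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[8] N. Goela and M. Gastpar, "Reduced-dimension linear transform coding of correlated signals in networks," arXiv:1202.6299, 2012.

[9] P. Li *et al.*, "Task-aware distributed source coding under dynamic bandwidth," arXiv:2305.15523, 2023.

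[10] S. Liu, S. P. Chepuri, M. Fardad, E. Masazade, G. Leus, and P. K. Varshney, "Sensor selection for estimation with correlated measurement noise," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[11] D. Bertsimas, R. Cory-Wright, and J. Pauphilet, "Mixed-projection conic optimization: A new paradigm for modeling rank constraints," *Oper. Res.*, vol. 70, 2022.

[12] Y. Oohama, "Distributed source coding of correlated Gaussian sources," arXiv:1007.4418, 2010.

[13] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[14] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

[15] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," in *Proc. FOCS*, 2015; arXiv:1412.4413.

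[16] I. M. Gelfand and V. A. Ponomarev, "Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space," *Colloq. Math. Soc. János Bolyai*, vol. 5, 1972.
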